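# A Law of the Iterated Logarithm for the Regret of Adaptive Control with OBF-ARX Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the smallest regret that can be achieved almost surely in Linear-Quadratic-Gaussian (LQG) control of an unknown, partially observed linear system. The order of the system is unknown and may be infinite. We construct a horizon-free controller from the OBF-ARX filter, a least-squares approximation of the Kalman Filter (KF) by Orthogonal Basis Functions (OBFs). Given one stabilizing feedback law, its cumulative regret satisfies $\limsup_N \mathcal R_N/\sqrt{N\log\log N}\le\sqrt{8m\kappa}$ almost surely. Here $m$ is the number of inputs and $\kappa$ is determined by the optimal closed loop. For a single output, $\kappa$ is a sum of squared autocovariances. We then prove that every controller satisfies the reverse inequality almost surely, for almost every plant. The constant does not depend on the poles of the OBFs. We also obtain the exact law for single-output ARX systems of known order and for the state-feedback regulator.

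## I. Introduction

Predictors learned from input-output data are often used to design controllers. A controller that learns while it operates must disturb the plant to gather information, and it pays for the disturbance. The total price of learning is the regret. Since a controller runs along one trajectory with no fixed end, it is natural to ask how small the regret can be kept at all large times, with probability one.

For minimum-variance regulation, the answer is an exact logarithmic law [4], [5]. When the input is penalized, the regret of the Linear-Quadratic Regulator (LQR) is of order $\sqrt N$ up to logarithms [6]–[8], and the logarithms can be removed in probability [9]. Exact asymptotics for one particular controller are derived in [10]. For partially observed systems, see [8] and [11]–[13]. A sharp local minimax constant for a related fixed-horizon probing problem appears in [14]. The results closest to ours are the almost sure bounds of Faradonbeh et al. [15] and of Lu and Mo [16]. They assume that the state is measured, and they exceed $\sqrt N$ by powers of $\log N$. We know of no published result that identifies the optimal almost sure rate, even for a scalar system.

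A separate line of work represents unknown dynamics by OBFs [3]. Li, Lu and Mo [1] show that, under a fixed stabilizing controller, the OBF-ARX filter approaches the KF almost surely, up to a bias that is exponentially small in the number of bases. They name data-driven control as an application, and they ask how prior knowledge of the KF poles should be used. Li et al. [2] find the pole selection that optimizes the decay of the identification bias. Neither work lets the learned model act on the plant, which leads to the following question:

*What is the best almost sure regret of adaptive control, and does a controller built on the OBF-ARX filter attain it?*

We show that the optimal behavior is

$$\limsup_{N\to\infty}\frac{\mathcal R_N}{\sqrt{N\log\log N}}=\sqrt{8m\kappa}\quad a.s.\tag{1}$$

Our contributions are as follows:

- We construct an OBF-ARX controller that attains the upper bound in (1) without knowing the horizon, the order or the noise covariance. It gives about half of its weight to an estimate computed from a vanishing fraction of the data, namely the most recent part.
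- We prove that no controller, linear or not, improves on (1) outside a null set of plants. In particular, almost sure $O(\sqrt N)$ regret is impossible at almost every plant with $\kappa>0$.
- We show that confining the KF poles to a small region does not lower the constant, and we derive the exact law for two classical finite-order models.

Several ingredients have earlier sources. The description of the optimal controller is the Wiener–Hopf method [17]. The probing signal solves a least-costly experiment design problem in the spirit of [18], and our safeguard is a version of the circuit breaker in [16]. Perturbations that are invisible under the optimal feedback are used in the lower bounds of [7], [8]. The link between the spread of past actions and information is familiar from dynamic pricing [19]. Iterated-logarithm lower bounds in sequential problems go back to Farrell [20].

*Paper Structure:* Section II collects facts about OBFs. Section III presents the controller and the regret bounds. Section IV evaluates the constant in examples, and Section V concludes. The proofs are in the appendices.

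*Notations:* A filter is a series $F(z)=\sum_jF[j]z^{-j}$ with real matrix coefficients, where $z$ is the forward shift. It is causal if $F[j]=0$ for $j<0$, and strictly causal if also $F[0]=0$. We write $F^*(z)=F(1/z)^\top$ and $[F]_+=\sum_{j\ge0}F[j]z^{-j}$. Matrices carry the Frobenius norm, and

$$\|F\|^2=\sum_j\|F[j]\|^2,\qquad\|F\|_{\mathcal A}=\sum_j(1+|j|)\|F[j]\|.$$

The filters with $\|F\|_{\mathcal A}<\infty$ form a separable Banach algebra $\mathcal A$. An integral with no measure indicated is the average over the unit circle. Signals vanish for $t\le0$ unless stated otherwise. We put $\|x\|_I^2=\sum_{t\in I}\|x(t)\|^2$ and $\|x\|_N=\|x\|_{[1,N]}$. Thus $\|Fx\|_N\le\|F\|_{\mathcal A}\|x\|_N$ for causal $F$. In estimates, $C$ is a constant that may change from line to line.

## II. Preliminary

Let $G_b$ be a real, stable all-pass filter of order $n_b\ge1$, with poles $\mu_1,\dots,\mu_{n_b}$ and balanced realization $(A_b,B_b,C_b,D_b)$. Write $\mathbf e_j$ for the $j$-th coordinate vector. The generalized OBFs [3] are

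$$V_{j+ln_b}(z)=\mathbf e_j^\top(zI-A_b)^{-1}B_b\,G_b(z)^l,\qquad1\le j\le n_b,\quad l\ge0.$$

They form an orthonormal basis of the strictly causal scalar filters with $\|F\|<\infty$. The span $\mathcal V_q$ of $V_1,\dots,V_{qn_b}$ consists of the strictly proper real rational functions with denominator $\prod_j(z-\mu_j)^q$. A matrix filter belongs to $\mathcal V_q$ if its entries do. We need three elementary properties.

- **(P1)** We have $\mathcal V_d\cdot(\mathbb R+\mathcal V_q)\subset\mathcal V_{d+q}$, and $\mathbb R+\mathcal V_q$ is invariant under $F\mapsto[zF]_+$. Both follow by inspecting denominators.
- **(P2)** We have $\|V_i\|_{\mathcal A}\le Ci^2$. Indeed, the second derivative of $V_i$ on the unit circle is $O(i^2)$, and Cauchy–Schwarz applies.
- **(P3)** If $F$ is strictly causal and $F[j]$ decays exponentially, so do its OBF coefficients. To see this, move the contour of $\oint F(z)V_i(1/z)\,dz/z$ slightly inside the unit circle, where $|G_b(1/z)|<1$.

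We also use the following classical result.

**Theorem 1** (Spectral factorization [21]). *Let $\Phi=\Phi^*\in\mathcal A$ be positive definite on the unit circle. Then $\Phi=\Delta^*\Psi\Delta$ for a unique constant matrix $\Psi\succ0$ and a unique filter $\Delta$ such that $\Delta[0]=I$ and $\Delta,\Delta^{-1}$ are causal and belong to $\mathcal A$.*

Finally, let $e(t)$ be a martingale difference sequence with bounded conditional covariance, and let $b(t)$ be predictable. The martingale strong law [22, Lemma 2] gives

$$\sum_{t\le N}b(t)^\top e(t)=O\big(1+\|b\|_N^{4/3}\big)\quad a.s.\tag{2}$$

## III. Main Results

### A. Problem Formulation

Let $u(t)\in\mathbb R^m$ be the input, $y(t)\in\mathbb R^p$ the output, and $\zeta=[u^\top\ y^\top]^\top$. We describe the plant through the transfer function $G$ of its KF:

$$y(t)=G(z)\zeta(t)+e(t).\tag{3}$$

Equivalently, $D\zeta=e$ with $D=[0\ \ I_p]-G$.

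**Assumption 1.** The filter $G$ is strictly causal and $G[j]$ decays exponentially. The innovations $e(t)$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.

This covers the state-space systems of [1] with Gaussian noise, started with the steady-state prediction error covariance. Their innovations depend on the noise and the initial state, but not on the control law. We do not require $G$ to be rational.

A *controller* chooses $u(t)$ as a measurable function of $y(1),\dots,y(t)$ and of a random seed independent of $e$. A *linear law* is a causal filter $K\in\mathcal A$ of size $m\times(m+p)$ with $K[0]=[I_m\ \ *]$. The equation $K\zeta=0$ then determines $u(t)$. The law is *stabilizing* if $\begin{bmatrix}K\\D\end{bmatrix}$ has a causal inverse $[U\ \ T]\in\mathcal A$. In that case, for any input whatsoever,

$$\zeta=U(K\zeta)+Te.\tag{4}$$

A strictly causal $G\in\mathcal A$ is *stabilizable* if it has a stabilizing law. The next assumption, which parallels the one in [1], is needed only for the upper bound.

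**Assumption 2.** A stabilizing law $K^{\rm s}$ is known.

The stage cost is $\zeta(t)^\top Q\zeta(t)$ for a known $Q\succ0$.

**Lemma 2** (Optimal law). *Every stabilizable $G$ has a unique stabilizing law $K=\mathcal K(G)$ such that*

$$\Psi:=U^*QU\ \text{is constant},\qquad X:=U^*QT\ \text{satisfies}\ [X]_+=0.\tag{5}$$

*This law obeys*

$$\Psi K=U[0]^\top Q-[XD]_+.\tag{6}$$

*The stabilizable plants form an open set, on which $\mathcal K$ is smooth in the norm of $\mathcal A$. Its derivative in the direction $h$ satisfies*

$$\Psi\,(d\mathcal K_Gh)\,T=\big[(hU)^*\,T^*QT+X\,hT\big]_+.\tag{7}$$

The law $\mathcal K(G)$ is the LQG controller. From now on, $K,U,T,\Psi,X$ refer to it. As in [15], we compare a controller with this law on the same noise.

**Definition 1** (Regret). With $\zeta^{\rm opt}=Te$,

$$\mathcal R_N=\sum_{t=1}^N\Big(\zeta(t)^\top Q\zeta(t)-\zeta^{\rm opt}(t)^\top Q\zeta^{\rm opt}(t)\Big).$$

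To define the constant in (1), let $\Gamma=\Sigma^{1/2}T^*QT\Sigma^{1/2}$. The Hankel operator $Hg=[g^*\Gamma]_+$ acts on strictly causal $p\times1$ filters $g$ with $\|g\|<\infty$. It is Hilbert–Schmidt, since $\|H\|_{\rm HS}^2=\sum_{j\ge1}j\|\Gamma[j]\|^2$. Define

$$\kappa=\inf\Big\{\int\phi\ :\ \|Hg\|^2\le\int\phi\,\|g(e^{i\omega})\|^2\ \text{ for all }g\Big\},\tag{8}$$

where $\phi$ ranges over the nonnegative even trigonometric polynomials. Then

$$\underline\kappa:=\lambda_{\max}\Big(\sum_{j\ge1}\Gamma[j]\Gamma[j]^\top\Big)\ \le\ \kappa\ \le\ \sum_{j\ge1}\|\Gamma[j]\|^2\ \le\ p\,\underline\kappa.\tag{9}$$

The first inequality follows by taking $g=vz^{-1}$ with $v\in\mathbb R^p$. For the second, let $\phi$ approximate $\|\sum_{j\ge1}\Gamma[j]e^{-ij\omega}\|^2$ uniformly from above. For a single output the bounds coincide:

$$\kappa=\underline\kappa=\sum_{j\ge1}\Big(\lim_{t\to\infty}\mathbb E\big[\zeta^{\rm opt}(t)^\top Q\,\zeta^{\rm opt}(t+j)\big]\Big)^2\qquad(p=1).\tag{10}$$

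### B. OBF-ARX Controller

Let

$$\gamma_k=(\log(k+2))^{-1/4},\qquad t_0=0,\quad t_1=8,\quad t_k=\lceil(1+\gamma_k)t_{k-1}\rceil\ \ (k\ge2),\qquad r_k=\sqrt{t_k}.$$

Epoch $k$ is the interval $(t_{k-1},t_k]$. The *OBF-ARX fit* on a segment $I$ of this epoch is $\arg\min_{F\in\mathcal V_k}\|y-F\zeta\|_I^2$. Each segment uses a fresh two-sided i.i.d. $\mathcal N(0,I_m)$ sequence $\nu$. Starting from $\bar K_0=K_0^+=K^{\rm s}$, epoch $k$ proceeds as follows.

1. **Pilot segment.** Apply $K^{\rm s}\zeta=\nu$ for $\lceil t_k^{1/3}\rceil$ steps. Compute the fit $\check G$ on this segment and the sample covariance $\check\Sigma$ of its residuals. Let $\check K,\check\Psi,\check H$ be the values of $K,\Psi,H$ for $(\check G,\check\Sigma)$.

2. **Probing design.** Solve the convex problem (8) for $\check H$, with $\phi$ of degree at most $k$. Factor $\phi+\gamma_k=|\psi_k|^2$, where $\psi_k$ is a real polynomial in $z^{-1}$ of degree at most $k$. Set
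$$\hat\kappa_k=\|\psi_k\|^2,\qquad\sigma_k^2=\sqrt{\frac{\log k}{2m\hat\kappa_kt_k}}.$$

3. **Main segment.** Let $K'=K_{k-1}^+$ if $\|K_{k-1}^+-\check K\|_{\mathcal A}\le t_k^{-1/8}$, and $K'=\check K$ otherwise. For the rest of the epoch, apply
$$K'\zeta=\sigma_k\check\Psi^{-1/2}\psi_k(z)\,\nu.$$
Compute the fit $\tilde G_k$ on this segment alone, and set $\tilde K_k=\mathcal K(\tilde G_k)$.

4. **Update.** Set
$$K_k^+=\frac{r_{k-1}\bar K_{k-1}+r_k\tilde K_k}{r_{k-1}+r_k},\qquad\bar K_k=\frac{r_{k-1}\bar K_{k-1}+(r_k-r_{k-1})\tilde K_k}{r_k}.\tag{11}$$

Two safeguards apply. If an input would give $\|(K^{\rm s}\zeta)(t)\|>k^2$, it is *overridden* by the input that gives $(K^{\rm s}\zeta)(t)=0$. If a required quantity is undefined, the epoch is completed with $K^{\rm s}\zeta=0$ and $\tilde K_k=K^{\rm s}$.

**Remark 1.** The law $\bar K_k$ pools all epochs and plays the role of the certainty-equivalent controller. We apply $K_k^+$ instead, which is nearly the midpoint of $\bar K_{k-1}$ and the latest estimate $\tilde K_k$. A direct calculation from (11) gives

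$$\sum_{j\le k}(t_j-t_{j-1})K_j^+=t_k\bar K_k.\tag{12}$$

Thus the *time average* of the applied laws follows the pooled estimate, with a lag of one epoch. This is what allows one controller to meet the lower bound at all large times.

### C. Almost Sure Regret Analysis

**Theorem 3** (Upper bound). *Under Assumptions 1 and 2, and for any choice of $G_b$, the OBF-ARX controller satisfies*

$$\limsup_{N\to\infty}\frac{\mathcal R_N}{\sqrt{N\log\log N}}\le\sqrt{8m\kappa}\quad a.s.$$

The proof is given in Appendix II.

A controller designed for one particular plant has zero regret on that plant, so a lower bound must allow exceptions. For $\varrho\in(0,1)$, let $\Pi_\varrho$ be the law of $G=\sum_iL_iV_i$, where all coefficient entries are independent and those of $L_i$ are $\mathcal N(0,\varrho^{2i})$. Almost every such plant satisfies Assumption 1, and every nonempty open set of plants has positive measure. We also consider the ARX($n$) plants $G=\sum_{i=1}^nL_iz^{-i}$, with Lebesgue measure on their coefficients.

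**Theorem 4** (Lower bound). *Fix $\Sigma$, $G_b$, $\varrho$ and $n$, and take any controller, which may depend on them. For $\Pi_\varrho$-almost every stabilizable plant,*

$$\limsup_{N\to\infty}\frac{\mathcal R_N}{\sqrt{N\log\log N}}\ge\sqrt{8m\kappa}\quad a.s.$$

*For Lebesgue-almost every stabilizable ARX($n$) plant, the same holds with $\underline\kappa$ in place of $\kappa$.*

The proof is given in Appendix III.

**Remark 2.** Under $\Pi_\varrho$, the singularities of the KF lie in

$$\Big\{\lambda:\ \prod_j\Big|\frac{\lambda-\mu_j}{1-\bar\mu_j\lambda}\Big|\le\varrho^{n_b}\Big\}.$$

This is a sublevel set of the quantity that governs the bias in [1]. It shrinks to the points $\mu_j$ as $\varrho\to0$. Neither theorem involves $\varrho$ or $\mu_j$ in its constant. Hence this kind of prior knowledge, however precise, does not reduce the leading term of the control regret.

The two bounds combine into the following theorem, which is proved in Appendix IV.

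**Theorem 5** (Law of the iterated logarithm). *In each case below, one controller achieves $\limsup_N\mathcal R_N/\sqrt{N\log\log N}\le c_\star$ a.s. on every plant of the class that $K^{\rm s}$ stabilizes. Every controller satisfies the reverse inequality a.s. on almost every such plant.*

1. *For plants satisfying Assumption 1, with any measure $\Pi_\varrho$, we have $c_\star=\sqrt{8m\kappa}$.*
2. *For single-output ARX($n$) plants, whether or not $n$ is known, we have $c_\star=\sqrt{8m\kappa}$ with $\kappa$ given by (10).*
3. *For state feedback, $y(t+1)=Ay(t)+Bu(t)+e(t+1)$, with a static law $K^{\rm s}$, we have*
$$c_\star=\sqrt{8m\,\lambda_{\max}\big(\Sigma^{1/2}P(\Sigma_\infty-\Sigma)P\,\Sigma^{1/2}\big)}.$$
*Here $P$ is the stabilizing solution of the control Riccati equation, and $\Sigma_\infty$ is the stationary state covariance of the optimal loop.*

**Remark 3.** For multi-output ARX plants of known order $n\ge2$, our two bounds differ by at most the factor $\sqrt p$, by (9). For other finite-order classes we claim only the upper bound.

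## IV. Examples

Consider $y(t+1)=ay(t)+bu(t)+e(t+1)$ with $\Sigma=1$, and let $a_c$ be the optimal closed-loop pole. Then $\Gamma[j]=Pa_c^j$ for $j\ge0$, and

$$c_\star=\frac{2\sqrt2\,P|a_c|}{\sqrt{1-a_c^2}}.$$

For $a=b=1$ and $Q=I$, we have $P=(1+\sqrt5)/2$ and $a_c=P^{-2}$. This gives $\kappa=1/\sqrt5$ and $c_\star\approx1.89$.

Next consider a diffusion process with one heat source and one sensor, as in [1], and let $Q=I$. Formula (10) applies. The discretization therefore affects the constant only through the autocovariances of the optimal input and output, and the number of grid points does not enter separately. Without process noise, the optimal input is zero and the output is white. Then $\kappa=0$, and the regret of our controller is $o(\sqrt{N\log\log N})$.

## V. Conclusion

The optimal almost sure regret of adaptive LQG control with unknown order is $\sqrt{8m\kappa N\log\log N}$ in the sense of (1). A controller built on the OBF-ARX filter attains it with any choice of basis poles, and no controller improves on it outside a null set of plants. The results are asymptotic. We have not quantified how the basis poles affect lower-order terms, and we have not determined the exact constant for general state-space models of known order.

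## Appendix I. Proof of Lemma 2 and a Reduction of the Regret

*Proof of Lemma 2.* Fix a stabilizing law $K'$ with inverse $[U'\ T']$. The stabilizing laws are exactly the filters $K=\Delta K'+\beta D$, where $\Delta,\Delta^{-1},\beta\in\mathcal A$ are causal and $\Delta[0]=I$. For such a law, $U=U'\Delta^{-1}$ and $T=T'-U\beta$. The first condition in (5) determines $\Delta$, by Theorem 1 applied to $U'^*QU'$. The second gives $\beta=\Psi^{-1}[U^*QT']_+$. Multiplying $UK+TD=I$ by $U^*Q$ and taking causal parts gives (6).

Invertibility in a Banach algebra is an open condition, and inversion is smooth. A variation of $K$ can be written uniquely as $\alpha K+\beta D$, with $\alpha$ strictly causal and $\beta$ causal. Together with a variation $h$ of $G$, it produces

$$\delta U=-U\alpha+T\,hU,\qquad\delta T=-U\beta+T\,hT.$$

Conditions (5) say that the strictly causal part of $U^*QU$ and the causal part of $U^*QT$ vanish. At a solution, the derivative of this pair with respect to $K$ is the isomorphism $(\alpha,\beta)\mapsto-(\Psi\alpha,\Psi\beta)$. The implicit function theorem gives smoothness. Finally,

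$$\delta(U^*QT)=-\alpha^*X+(hU)^*T^*QT-\Psi\beta+X\,hT.$$

The causal part of this expression vanishes, and $[\alpha^*X]_+=0$. This proves (7). ∎

Put $S_N=\|\Psi^{1/2}K\zeta\|_N^2$ and $a(N)=\sqrt{N\log\log N}$.

**Lemma 6.** *For every stabilizable plant and every controller, $\limsup_N\mathcal R_N/a(N)=\limsup_NS_N/a(N)$ a.s.*

*Proof.* Let $\xi=K\zeta$ and $E_N=\|Q^{1/2}U\xi\|_N^2$. A superscript $N$ denotes truncation of a signal to $[1,N]$. By (5), the total energy of $Q^{1/2}U\xi^N$ is $S_N$. Since also $\xi=KU\xi$, we have $E_N\le S_N\le CE_N$.

Let $M=N-\lceil\sqrt N\rceil$. The inner product of $Q^{1/2}U\xi^N$ and $Q^{1/2}U\xi^M$ over all times equals $S_M$. The times $t\le N$ contribute at most $\sqrt{E_NS_M}$. The later times contribute at most $C\sqrt{S_NS_M}\sum_{j>\sqrt N}\|U[j]\|$. Hence $S_M\le(1+o(1))E_N$. It follows that $E_N/a(N)$ and $S_N/a(N)$ have the same upper limit.

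By (4), $\mathcal R_N-E_N=2\sum_{t\le N}(U\xi^N)(t)^\top Q\,(Te^N)(t)$. Extending this sum to all times changes it by at most $C\sqrt{S_N}\max_{t\le N}\|e(t)\|$. The extended sum is $2\sum_{t\le N}(X^*\xi)(t)^\top e(t)$, and $X^*$ is strictly causal. By (2),

$$\mathcal R_N-E_N=O\big(1+E_N^{2/3}+\sqrt{E_N\log N}\big)\quad a.s.$$

For every $\delta>0$, this error is at most $\delta E_N+O(\log N)$. ∎

## Appendix II. Proof of Theorem 3

Put $n_k=t_k-t_{k-1}$ and $w_k=r_k-r_{k-1}$. Since $\log t_k\sim k\gamma_k$, we have

$$\log\log t_k\sim\log k,\qquad t_{k+1}\sim t_k,\qquad n_{k+1}\sim n_k\sim\gamma_kt_k.$$

Every power of $k$ is $t_k^{o(1)}$. For $c>0$, the sequence $e^{-ck}$ decays faster than any power of $1/t_k$.

We write $\tilde O(x)$ for a quantity that is a.s. at most $k^Cx$ for all large $k$. We use the following consequence of Markov's inequality and the Borel–Cantelli lemma. Suppose that polynomially many variables have conditional second moments at most $k^Cx^2$, on events that are determined by the past and occur for all large $k$. Then all of these variables are $\tilde O(x)$.

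Almost surely, for large $k$, all samples of $e$ and $\nu$ used up to time $t_k$ have norm at most $k$. The override ensures that $\|(K^{\rm s}\zeta)(t)\|\le k^2$. By (4) applied to $K^{\rm s}$,

$$\|e(t)\|\le k,\qquad\|\zeta(t)\|\le Ck^2\qquad(t\le t_k).\tag{13}$$

### A. Least squares on one segment

Consider a segment $I=(t',t'+n]$ of epoch $k$. Continue the trajectory from time $t'$ by $K'\zeta=\Xi\nu$ *without* overrides, where $K'$ and $\Xi$ are determined by the past. Assume the following:

- The bounds (13) hold up to time $t'$.
- The law $K'$ is stabilizing with inverse $[U'\ T']$, and $K',U',T',\Xi$ have $\mathcal A$-norm at most $C$.
- On the unit circle $\Xi\Xi^*\succeq s^2I$, where $s\le1$ and $ns^2\ge t_k^{1/3}$.

Define $\|F\|_\circ^2=\|FU'\Xi\|^2+\|FT'\Sigma^{1/2}\|^2$. Stack into $\mathbf F$ a $\|\cdot\|_\circ$-orthonormal basis of the $1\times(m+p)$ filters in $\mathcal V_k$. Put

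$$x=\mathbf F\zeta,\qquad Y=n^{-1/2}\sum_{t\in I}\Sigma^{-1/2}e(t)x(t)^\top,\qquad\eta=(ns^2)^{-1/2}.$$

**Lemma 7.** *For every causal $F\in\mathcal A$ determined by the past,*

$$\mathbb E\Big[\big(\|F\zeta\|_I-\sqrt n\,\|F\|_\circ\big)^2\,\Big|\,\text{past}\Big]\le Ck^4\|F\|_{\mathcal A}^2.\tag{14}$$

*The matrix $n^{-1}\sum_{t\in I}x(t)x(t)^\top$ differs from the identity by $\tilde O(\eta)$, and $Y=\tilde O(1)$. The fit $\tilde G$ satisfies*

$$\tilde G-G=n^{-1/2}\Sigma^{1/2}\big(Y+\tilde O(\eta)\big)\mathbf F+O(t_k^{-1}),\qquad\|\tilde G-G\|_{\mathcal A}=\tilde O(\eta),\tag{15}$$

*where the $O(t_k^{-1})$ term is measured in $\mathcal A$.*

*Proof.* Let $\bar e$ equal $e$ after time $t'$ and an independent copy of the noise at all earlier times. The process $\bar\zeta=U'\Xi\nu+T'\bar e$ is conditionally stationary and Gaussian. Let $R$ be the covariance matrix of $(F\bar\zeta(t))_{t\in I}$. Then $\operatorname{tr}R=n\|F\|_\circ^2$ and $\lambda_{\max}(R)\le C\|F\|_{\mathcal A}^2$. Therefore, conditionally,

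$$\mathbb E\big(\|F\bar\zeta\|_I-\sqrt{\operatorname{tr}R}\big)^2\le\frac{\operatorname{Var}\|F\bar\zeta\|_I^2}{\operatorname{tr}R}=\frac{2\operatorname{tr}R^2}{\operatorname{tr}R}\le C\|F\|_{\mathcal A}^2.$$

On $I$ we have $F(\zeta-\bar\zeta)=FU'(K'\zeta-\Xi\nu)+FT'(e-\bar e)$. Both driving signals vanish on $I$, and their earlier samples have conditional $L^2$ norm at most $Ck^2$. For any filter $\Phi$, we have $\sum_{i\ge1}\sum_{j\ge i}\|\Phi[j]\|\le\|\Phi\|_{\mathcal A}$. Hence $\|F(\zeta-\bar\zeta)\|_I$ has conditional $L^2$ norm at most $Ck^2\|F\|_{\mathcal A}$. This proves (14).

The identity $F=FU'K'+FT'D$ gives $\|F\|\le C\|F\|_\circ/s$. By (P2), each row of $\mathbf F$ has $\mathcal A$-norm at most $Ck^3/s$. Applying (14) to sums and differences of rows gives the estimate of the sample covariance. Since $x$ is predictable, $\mathbb E\|Y\|^2=(p/n)\,\mathbb E\|x\|_I^2\le k^C$ conditionally on the past.

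By (P2) and (P3), the $\mathcal A$-distance from $G$ to $\mathcal V_k$ is $O(e^{-ck})$. The normal equations now give (15). ∎

### B. Pilot estimates and safeguards

For large $k$, no override occurs in the pilot segment. Lemma 7 with $\Xi=I_m$ gives $\|\check G-G\|_{\mathcal A}=\tilde O(t_k^{-1/6})$. By (13), each residual differs from $e(t)$ by $\tilde O(t_k^{-1/6})$, so $\check\Sigma-\Sigma=\tilde O(t_k^{-1/6})$. By Lemma 2, the errors in $\check K$, $\check\Psi$ and $\check H$ have the same order.

If $\phi$ is feasible in (8) and $\delta>0$, then $\phi+\delta$ is eventually feasible in the probing design. Using also $|\psi_k|^2\ge\gamma_k$, we obtain

$$\gamma_k\le\hat\kappa_k\le\kappa+o(1),\qquad\|Hg\|\le(1+o(1))\|\psi_kg\|\quad\text{uniformly in }g.\tag{16}$$

Whichever choice is made in the main segment, $\|K'-K\|_{\mathcal A}\le2t_k^{-1/8}$ for large $k$. Hence $K'$ is stabilizing, and $U'-U$ and $T'-T$ are $O(t_k^{-1/8})$ in $\mathcal A$. Lemma 7 applies with $\Xi=\sigma_k\check\Psi^{-1/2}\psi_k$ and $s^2=\sigma_k^2\gamma_k/C$. Here $n\sim n_k$ and $\eta=\tilde O(t_k^{-1/4})$.

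We check that the continuation without overrides is the actual trajectory. In the pilot segment, $\|(K^{\rm s}\zeta)(t)\|\le k$. The coefficients of a filter $\Phi$ beyond lag $j$ have total norm at most $\|\Phi\|_{\mathcal A}/j$. Thus (4), applied to $K^{\rm s}$, shows that $\|(K'\zeta)(t)\|\le Ck$ in the second half of the pilot segment. The same bound holds in the main segment, where $K'\zeta=\Xi\nu$. All earlier samples are at most $Ck^2$. Applying (4) to $K'$ now gives

$$\|(K^{\rm s}\zeta)(t)\|\le Ck+Ck^2t_k^{-1/3}<k^2$$

throughout the main segment. So only finitely many overrides occur.

By (15), $\|\tilde K_k-K\|_{\mathcal A}=\tilde O(t_k^{-1/4})$. Any fixed number of early epochs contributes $O(1/r_k)$ to $\bar K_k-K$. Therefore

$$\|K_k^+-K\|_{\mathcal A}=\tilde O(t_k^{-1/4}),\tag{17}$$

and $K'=K_{k-1}^+$ for all large $k$.

### C. Estimation errors over a window of epochs

Let $d_k=\Psi^{1/2}(\tilde K_k-K)T\Sigma^{1/2}$ and $M_k=\lceil\gamma_k^{-2}\rceil$.

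**Lemma 8.** *Almost surely,*

$$\sum_{k-M_k<j\le k}w_j\|d_j\|^2\le\big(\sqrt{2m\kappa}+o(1)\big)\sqrt{\log k}.$$

*Proof.* Let $h=\tilde G_k-G$. By (15), $\|hT'\|=\tilde O(t_k^{-1/2})$. Hence $hT$ and $hU-hU'$ are $\tilde O(t_k^{-3/8})$. Let $H$ act on $p\times m$ filters column by column. The second-order remainder of $\mathcal K$ is $\tilde O(t_k^{-1/2})$, so (7) gives

$$d_k=H\big(\Sigma^{-1/2}hU'\check\Psi^{-1/2}\big)+\tilde O(t_k^{-3/8}).$$

Define the linear map $\mathcal L\Theta=\sigma_kH(\Theta\mathbf FU'\check\Psi^{-1/2})$ on matrices $\Theta$ of the same size as $Y$. By (16) and the orthonormality of $\mathbf F$,

$$\|\mathcal L\Theta\|\le(1+o(1))\|\Theta\mathbf FU'\Xi\|\le(1+o(1))\|\Theta\|.\tag{18}$$

The map $\Theta\mapsto\sigma_k\Theta\mathbf FU'\check\Psi^{-1/2}$ has norm at most $\gamma_k^{-1/2}$. Hence $\|\mathcal L\|_{\rm HS}^2\le m\|H\|_{\rm HS}^2/\gamma_k$. By (15),

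$$\sqrt n\,\sigma_kd_k=\mathcal LY+\tilde O(t_k^{-1/8}).\tag{19}$$

Fix $\lambda\in(0,1)$ and $\delta>0$ with $\lambda(1+\delta)^2<1$. Let $\Omega_k$ be the event that the hypotheses of Lemma 7 hold, that $\|\mathcal L\|_{\rm op}^2\le1+\delta$, and that the eigenvalues of $n^{-1}\sum_Ixx^\top$ are at most $1+\delta$. Almost surely, $\Omega_k$ occurs for all large $k$.

Since $e$ is Gaussian and $x$ is predictable, $\exp\big(\langle\Theta,Y\rangle-\frac1{2n}\|\Theta x\|_I^2\big)$ has conditional mean one. Thus

$$\mathbb E\big[e^{\langle\Theta,Y\rangle}\mathbf 1_{\Omega_k}\mid\text{past}\big]\le e^{(1+\delta)\|\Theta\|^2/2}.$$

Integrate over $\Theta\sim\mathcal N(0,\lambda\mathcal L^*\mathcal L)$. When the first two conditions in $\Omega_k$ hold, this gives

$$\mathbb E\big[e^{\lambda\|\mathcal LY\|^2/2}\mathbf 1_{\Omega_k}\mid\text{past}\big]\le\det\big(I-\lambda(1+\delta)\mathcal L^*\mathcal L\big)^{-1/2}\le e^{C/\gamma_k}.$$

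Otherwise the left side is zero.

Put $Z_k=\|\mathcal LY\|^2\mathbf 1_{\Omega_k}$. Iterated conditioning and Markov's inequality give

$$\mathbb P\Big(\sum_{k-M_k<j\le k}Z_j>2\lambda^{-2}\log k\Big)\le k^{-1/\lambda}e^{CM_k/\gamma_k}=k^{-1/\lambda+o(1)},$$

because $M_k/\gamma_k=O((\log k)^{3/4})$. These probabilities are summable. Letting $\lambda\uparrow1$ along a sequence shows that the window sum of $\|\mathcal LY\|^2$ is a.s. at most $(2+o(1))\log k$.

In epoch $j$ we have $n\sigma_j^2\sim w_j\sqrt{2\log j/(m\hat\kappa_j)}$. The lemma follows from (16) and (19). ∎

### D. The averaging inequality

Let $\bar d_j$ and $d_j^+$ be obtained from $(d_j)$ by the recursion (11). Then $d_j^+=\Psi^{1/2}(K_j^+-K)T\Sigma^{1/2}$.

**Lemma 9.** *For any sequence $(d_j)$ in a Hilbert space,*

$$\sum_{j\le k}n_j\|d_j^+\|^2\le r_k\sum_{j\le k}w_j\|d_j\|^2.$$

*If only $d_i$ is nonzero, where $i\le k$, the left side is also at most $(k-i+1)\,r_iw_i\|d_i\|^2$.*

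*Proof.* The vector $\bar d_j$ is the running mean of $(d_j)$ with weights $w_j$. By (12), it is also the running mean of $(d_j^+)$ with weights $n_j=w_j(r_j+r_{j-1})$. Moreover,

$$d_j^+-\bar d_{j-1}=\frac{r_j}{r_j+r_{j-1}}(d_j-\bar d_{j-1}).$$

The recursive formula for a weighted variance gives

$$\sum_{j\le k}w_j\|d_j\|^2=r_k\|\bar d_k\|^2+\sum_{j\le k}\frac{w_jr_{j-1}}{r_j}\|d_j-\bar d_{j-1}\|^2,$$

$$\sum_{j\le k}n_j\|d_j^+\|^2=r_k^2\|\bar d_k\|^2+\sum_{j\le k}\frac{w_jr_{j-1}^2}{r_j+r_{j-1}}\|d_j-\bar d_{j-1}\|^2.$$

Each term of the second line is at most $r_k$ times the corresponding term of the first.

If only $d_i$ is nonzero, then $d_i^+=r_id_i/(r_i+r_{i-1})$, and $d_j^+=w_id_i/(r_j+r_{j-1})$ for $j>i$. Each term $n_j\|d_j^+\|^2$ is then at most $r_iw_i\|d_i\|^2$. ∎

The map $(d_j)\mapsto(d_j^+)$ is linear. We apply the first bound to the last $M_k$ errors together, and the second to each earlier error separately.

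Lemma 8 gives $\max_{i\le k}w_i\|d_i\|^2=O(\sqrt{\log k})$. Also $r_{k-l}\le(1+\gamma_k)^{-l/2}r_k$. By the triangle inequality, the earlier errors add to $(\sum_{j\le k}n_j\|d_j^+\|^2)^{1/2}$ at most

$$O\big((r_k\sqrt{\log k})^{1/2}\big)\sum_{l\ge M_k}\sqrt{l+1}\,(1+\gamma_k)^{-l/4}=o\big((r_k\sqrt{\log k})^{1/2}\big).$$

Consequently,

$$\sum_{j\le k}n_j\|d_j^+\|^2\le\big(\sqrt{2m\kappa}+o(1)\big)\sqrt{t_k\log k}.\tag{20}$$

### E. Summation of the costs

By (13), the pilot segment of epoch $k$ contributes $\tilde O(t_k^{1/3})$ to $S_N$.

On the main segment, apply (14) to $F=\Psi^{1/2}K$. By (17), $KU'=I_m+o(1)$ in $\mathcal A$, and

$$KT'=(K-K')T'=(K-K')T+\tilde O(t_k^{-1/2}).$$

It follows that

$$\|F\|_\circ^2=(1+o(1))\,m\hat\kappa_k\sigma_k^2+\|d_{k-1}^+\|^2+\tilde O(t_k^{-3/4}).$$

Therefore

$$S_{t_k}-S_{t_{k-1}}\le(1+o(1))\Big(w_k\sqrt{2m\hat\kappa_k\log k}+n_{k-1}\|d_{k-1}^+\|^2\Big)+\tilde O(t_k^{1/3}).$$

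Summing and using (16) and (20), we obtain

$$S_{t_k}\le\big(2\sqrt{2m\kappa}+o(1)\big)\sqrt{t_k\log k}.$$

The sequence $S_N$ is nondecreasing, $t_k\sim t_{k-1}$, and $\log k\sim\log\log t_k$. Lemma 6 completes the proof. ∎

## Appendix III. Proof of Theorem 4

Suppose that the regret stays below the claimed level with positive probability. We move the plant slightly while keeping the observed data fixed, so that the regret first crosses a higher level at a prescribed checkpoint. The crossing events are disjoint, but their probabilities will have a divergent sum.

**Lemma 10.** *Let $0<\kappa'<\kappa$. There are an integer $d$ and a finite set $\mathcal G$ of $p\times1$ filters $g\in\mathcal V_d$ with $\|Hg\|=1$ that have the following property. For every scalar signal $x$ and every $N$, some $g\in\mathcal G$ satisfies $\|gx\|_N^2\le\|x\|_N^2/\kappa'$.*

*Proof.* Let $\chi$ be an even positive measure of mass $\kappa'$ on the unit circle. Suppose that $\|Hg\|^2\le\int\|g(e^{i\omega})\|^2d\chi$ for all $g\in\bigcup_d\mathcal V_d$. By (P2) and (P3), this extends to all strictly causal polynomials in $z^{-1}$.

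Let $f_n$ be the Fejér kernel. For any $g$, Jensen's inequality gives

$$\|H(f_n*g)\|^2\le\int(f_n*\chi)\,\|g(e^{i\omega})\|^2.$$

Since $H$ is Hilbert–Schmidt, $\|H(g-f_n*g)\|\le\delta_n\|g\|$ with $\delta_n\to0$. Hence $(1+\delta_n)(f_n*\chi+\delta_n)$ is feasible in (8). This contradicts $\kappa'<\kappa$.

It follows that the weak-* open sets $\{\chi:\int\|g(e^{i\omega})\|^2d\chi<1\}$, indexed by $g\in\bigcup_d\mathcal V_d$ with $\|Hg\|=1$, cover the compact set of such measures. Choose a finite subcover. Apply it to the periodogram of $x(1),\dots,x(N)$, rescaled to have mass $\kappa'$. The case $\|x\|_N=0$ is trivial. ∎

**Lemma 11.** *Let $f(s)=\exp(-\alpha s^2/2+\beta s)$ with $\alpha\ge0$. For every $s_0$ and all $\ell,\delta>0$,*

$$\int_{\ell\le|s-s_0|\le(1+\delta)\ell}f\,ds\ \ge\ \delta\,e^{-\alpha(1+\delta)^2\ell^2/2}\int_{|s-s_0|\le\ell}f\,ds.$$

*Proof.* After changing $\beta$ and a constant factor, we may take $s_0=0$. We have $f(s)+f(-s)=2e^{-\alpha s^2/2}\cosh\beta s$. This is at most $2\cosh\beta\ell$ on $[0,\ell]$. It is at least $2e^{-\alpha(1+\delta)^2\ell^2/2}\cosh\beta\ell$ on $[\ell,(1+\delta)\ell]$. ∎

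### A. Localization

By Fubini's theorem, we may condition on the seed and assume that the controller is deterministic. Then $\zeta$ is a function of the outputs. Let $\mathbb P$ be the joint law of $G\sim\Pi_\varrho$ and the outputs. Up to time $N$, it is proportional to

$$\exp\Big(-\tfrac12\|\Sigma^{-1/2}(y-G\zeta)\|_N^2\Big)\,\Pi_\varrho(dG)\,dy.\tag{21}$$

For a stabilizable $G$, put $\Lambda_G=\Psi_G^{1/2}\mathcal K(G)$ and $S_N(G)=\|\Lambda_G\zeta\|_N^2$. For fixed data, $S_N$ is a function of the plant.

Fix a stabilizable $G_0$ and $0<c<\sqrt{8m\kappa(G_0)}$. We will find a ball $\mathcal B$ in $\mathcal A$ centered at $G_0$ such that

$$\mathbb P\big(G\in\mathcal B,\ \limsup_NS_N(G)/a(N)<c\big)=0.\tag{22}$$

For each rational $c>0$, countably many such balls cover the stabilizable plants with $\sqrt{8m\kappa}>c$, by separability. So (22) and Lemma 6 imply the first assertion of the theorem.

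Choose $c<c_1<c_2$, $\kappa'<\kappa(G_0)$ and $\delta\in(0,1/20)$ such that

$$(1+\delta)^2c_2^2<8m\kappa',\qquad\big(\sqrt{1-9\delta}-4\delta\big)^2c_2>c_1.\tag{23}$$

Take $\mathcal G$ from Lemma 10 at $G_0$. For $g\in\mathcal G$ and $1\le l\le m$, define

$$h_{g,l}(G)=\Sigma^{1/2}g\,\mathbf e_l^\top\Lambda_G,\qquad\dot\Lambda_{g,l}=d\Lambda_{G_0}\,h_{g,l}(G_0).$$

At $G_0$ we have $h_{g,l}T=0$ and $h_{g,l}U=\Sigma^{1/2}g\,\mathbf e_l^\top\Psi^{1/2}$. By (7) and $KT=0$,

$$\dot\Lambda_{g,l}\,T\,\Sigma^{1/2}=\mathbf e_lHg,\qquad\text{which has norm }1.\tag{24}$$

Let $N_j=j^j$ and $a_j=a(N_j)$. Let $\mathcal E_M$ be the set of plants whose OBF coefficients satisfy $\|L_i\|\le Mi\varrho^i$ for all $i$. By (P2), it is compact in $\mathcal A$. The union of these sets over integers $M$ has full measure.

For $k_0\ge3$, let $\Omega$ be the event that $G\in\mathcal B\cap\mathcal E_M$ and that, for all $j\ge k_0$ and all $g,l$,

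$$S_{N_j}(G)\le ca_j,\qquad\|\zeta\|_{N_j}^2\le C_0N_j,\qquad\|\dot\Lambda_{g,l}\zeta\|_{N_j}^2\ge(1-\delta)N_j.\tag{25}$$

Here $C_0=\|T_{G_0}\Sigma^{1/2}\|^2+1$.

On the event $S_N(G)=o(N)$, equation (4) and the ergodic theorem give $\|F\zeta\|_N^2/N\to\|FT_G\Sigma^{1/2}\|^2$ a.s., for each fixed causal $F\in\mathcal A$. Take $\mathcal B$ small. By (24), the event in (22) is then a.s. contained in the union of the events $\Omega$ over $M$ and $k_0$. It suffices to show that $\mathbb P(\Omega)=0$.

Let $\mathcal B'$ be the closed ball with twice the radius of $\mathcal B$. By Lemma 2, we may shrink the radius, independently of $M$ and $k_0$, so that $\Lambda$ is defined and Lipschitz on $\mathcal B'$, the maps $X$ and $\Psi^{-1}$ are bounded there, and

$$\|\Lambda_{G+sh}-\Lambda_G-s\dot\Lambda_{g,l}\|_{\mathcal A}\le\delta|s|/\sqrt{C_0}.\tag{26}$$

Inequality (26) is required whenever $G,G+sh\in\mathcal B'$ and $h$ is within a small fixed distance of $h_{g,l}(G')$ for some $G'\in\mathcal B'$.

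For $k>k_0$, define the disjoint events

$$\mathcal D_k=\big\{G\in\mathcal B',\ \ S_{N_j}(G)\le c_1a_j\text{ for }k_0\le j<k,\ \ S_{N_k}(G)>c_1a_k\big\}.$$

We will prove that $\mathbb P(\mathcal D_k)\ge\delta\,\mathbb P(\Omega)/k$ for all large $k$. Since $\sum_k\mathbb P(\mathcal D_k)\le1$, this forces $\mathbb P(\Omega)=0$.

### B. A direction that the data do not resolve

Write $N=N_k$ and $a=a_k$, and fix the data up to time $N$. All estimates below are uniform in the data. Let $\mathcal T$ be the set of $G\in\mathcal B\cap\mathcal E_M$ for which (25) holds for $k_0\le j\le k$. We may assume that $\mathcal T$ is nonempty.

Let $G'$ minimize $S_N$ over $\mathcal B'\cap\mathcal E_{2M}$, and put $J=S_N(G')\le ca$. Some component $x=\mathbf e_l^\top\Lambda_{G'}\zeta$ satisfies $\|x\|_N^2\le J/m$. Choose $g$ for this signal by Lemma 10. Then $\tilde h=h_{g,l}(G')$ satisfies

$$\|\Sigma^{-1/2}\tilde h\zeta\|_N^2=\|gx\|_N^2\le\frac J{m\kappa'}.$$

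In the norm $\|\cdot\|$, the distance from $G'$ to $\mathcal V_q$ is $O(q\varrho^{qn_b})$. By (6) and (P1), the same bound holds for the distance from $\Lambda_{G'}$ to $\mathbb R+\mathcal V_q$. It therefore holds for the distance from $\tilde h$ to $\mathcal V_{q+d}$. Hence the $i$-th OBF coefficient $\tilde h_i$ is $O(i\varrho^i)$.

Let $h$ be the expansion of $\tilde h$ truncated after $\lceil\log^2N\rceil$ terms. By (P2), $\|h-\tilde h\|_{\mathcal A}\le1/N$ for large $k$.

The direction $h$ involves finitely many Gaussian coordinates. On each line $s\mapsto G+sh$, the measure (21) therefore has a conditional density proportional to $\exp(-\alpha s^2/2+\beta s)$, where

$$\alpha=\|\Sigma^{-1/2}h\zeta\|_N^2+\sum_{i\le\lceil\log^2N\rceil}\varrho^{-2i}\|\tilde h_i\|^2\le\frac J{m\kappa'}+o(a).\tag{27}$$

### C. Regret along a line

Fix $G\in\mathcal T$, and put $\xi=\Lambda_G\zeta$ and $b=\dot\Lambda_{g,l}\zeta$. By (25) and (26),

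$$\|\Lambda_{G+sh}\zeta-\xi-sb\|_N\le\delta|s|\sqrt N\qquad\text{whenever }G+sh\in\mathcal B'.\tag{28}$$

Let $\bar s=4\sqrt{c_2a/N}$. If $G+sh\in\mathcal T$, then (25) and (28) give $|s|\sqrt N/2\le2\sqrt{ca}$, so $|s|\le\bar s$. Since $\bar s\to0$, every $|s|\le\bar s$ gives $G+sh\in\mathcal B'\cap\mathcal E_{2M}$ for large $k$.

Complete the square:

$$\|\xi+sb\|_N^2=J'+\|b\|_N^2(s-s_0)^2,\qquad|s_0|\le\frac{\|\xi\|_N}{\|b\|_N}\le\frac{\bar s}2.$$

By the minimality of $J$, we have $S_N(G+s_0h)\ge J$. Then (28) gives $\sqrt{J'}\ge\sqrt J-4\delta\sqrt{c_2a}$, and hence $J'\ge J-8\delta c_2a$.

Set

$$\ell=\sqrt{(c_2a-J)/N}\le\bar s/4.$$

If $|s|\le\bar s$ and $|s-s_0|\ge\ell$, then

$$\|\xi+sb\|_N^2\ge J-8\delta c_2a+(1-\delta)(c_2a-J)\ge(1-9\delta)c_2a.$$

By (28) and (23), $S_N(G+sh)>c_1a$ for these $s$. In particular, all points of $\mathcal T$ on this line satisfy $|s-s_0|<\ell$.

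Now let $\ell\le|s-s_0|\le(1+\delta)\ell$. Then $|s|\le\bar s$, so the level $c_1$ is exceeded at checkpoint $k$. At each earlier checkpoint $k_0\le j<k$,

$$\sqrt{S_{N_j}(G+sh)}\le\sqrt{ca_j}+C\sqrt{N_ja_k/N_k}\le\sqrt{c_1a_j}$$

for large $k$. The last step holds because $(a_k/N_k)/(a_j/N_j)\to0$ uniformly in $k_0\le j<k$. Hence $G+sh$, together with the fixed data, belongs to $\mathcal D_k$.

### D. Probability of a first crossing

By (27) and $J(c_2a-J)\le c_2^2a^2/4$,

$$\frac{\alpha\ell^2}2\le\Big(\frac{c_2^2}{8m\kappa'}+o(1)\Big)\log\log N_k.$$

Since $\log\log N_k\sim\log k$, condition (23) gives $e^{-\alpha(1+\delta)^2\ell^2/2}\ge1/k$ for large $k$.

Apply Lemma 11 on every line parallel to $h$ that meets $\mathcal T$, and integrate over these lines. For the fixed data, the mass of $\mathcal D_k$ under (21) is at least $\delta/k$ times the mass of $\mathcal T$. This inequality no longer involves $h$, so no measurable selection is needed. Integrating over the data gives $\mathbb P(\mathcal D_k)\ge\delta\,\mathbb P(\Omega)/k$. This proves the first assertion.

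For ARX($n$) plants, use the standard Gaussian law on $(L_1,\dots,L_n)$, which has the same null sets as Lebesgue measure. Let $\mathcal E_M$ consist of the ARX($n$) plants with $\|L_i\|\le M$. Replace $\kappa$ by $\underline\kappa$, and take

$$\mathcal G=\{vz^{-1}/\sqrt{\underline\kappa}\},$$

where $v$ is a unit top eigenvector of the matrix in (9) at $G_0$. The conclusion of Lemma 10 is then immediate.

Since $[X]_+=0$, formula (6) shows that $\Lambda_{G'}$ has degree at most $n-1$ in $z^{-1}$. Thus $\tilde h$ is an ARX($n$) direction. We take $h=\tilde h$, and the contribution of the prior to (27) is $O(1)$. The rest of the proof is unchanged. ∎

## Appendix IV. Proof of Theorem 5

Cases 1 and 2 follow from Theorems 3 and 4 and from (10).

In case 3, the plant is ARX(1), so the optimal law is static by (6). Write $K=[I_m\ \ K_y]$ and $A_c=A-BK_y$. Then $T[j]=[-K_y^\top\ \ I_p]^\top A_c^j$ and $P=\sum_{j\ge0}T[j]^\top QT[j]$. Hence $\Gamma[j]=\Sigma^{1/2}PA_c^j\Sigma^{1/2}$ for $j\ge0$, and the stated constant equals $\sqrt{8m\underline\kappa}$. Theorem 4 gives the lower bound.

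For the upper bound, run the controller of Section III-B with the single basis function $z^{-1}$. Take $\psi_k$ constant, with $\psi_k^2$ equal to $\gamma_k$ plus the pilot estimate of $\underline\kappa$. All laws are then static, and the fit has no truncation error. For large $k$, we have $\underline\kappa\le\hat\kappa_k\le\underline\kappa+o(1)$.

Appendix II uses the second part of (16) only to obtain (18), so it remains to verify (18). Write $K'=[I_m\ \ K_y']$ and

$$\Theta\mathbf F=z^{-1}\big(F_uK'+[0\ \ F_y]\big)$$

with constant matrices $F_u,F_y$. The coefficient of $z^{-1}$ in $\Theta\mathbf FT'$ is $F_y$. Hence $\|F_y\|\le C\|\Theta\|$, and $\Theta\mathbf FU'=F_uz^{-1}+O(\|\Theta\|)$.

For $g=vz^{-1}$ we have $\|Hg\|\le\sqrt{\underline\kappa}\,\|g\|\le\|\psi_kg\|$. Therefore

$$\|\mathcal L\Theta\|\le\|\Theta\mathbf FU'\Xi\|+O(\sigma_k\|\Theta\|)\le(1+o(1))\|\Theta\|.$$

Appendix II now applies with $\underline\kappa$ in place of $\kappa$. ∎
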